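# A Minimax Gumbel Law for Regression Confidence Bands, and an Asymptotically Shortest Band Based on Concomitants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the width of the shortest fixed-width confidence band for a regression function, to the order at which the confidence level enters. The errors are normal with known variance, the design is uniform on a cube, the band is required on an interior cube, and the function satisfies a known Hölder condition with exponent at most one. The best guaranteed coverage has a Gumbel limit. For Lipschitz functions its constant is $2/\pi$ in one dimension, and is the center density of the densest sphere packing in higher dimensions. In the one-dimensional Lipschitz case, Yang's concomitant estimate attains the optimum once a small tail is added to the triangular kernel. The triangular kernel alone falls short.

*Key Words and Phrases:* Confidence bands, concomitants, second-order minimaxity, Gaussian extremes, sphere packing.

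## 1. Introduction.

Given a bivariate sample $(X_i,Y_i)$, $i\le n$, let $F_n$ be the empirical distribution function of the $X_i$, and let $Y_{[i:n]}$ be the concomitant of their $i$-th order statistic. Yang (1981) estimates $m(x)=E[Y\mid X=x]$ by

$$M_n(x)=(n\varepsilon_n)^{-1}\sum_{i=1}^nK\Big(\frac{i/n-F_n(x)}{\varepsilon_n}\Big)Y_{[i:n]}.$$

Johnston (1979) proposed a confidence band around $M_n$, using a limit law of the type found by Bickel and Rosenblatt (1973). In such a band the confidence level affects the width only through a term of relative order $1/\log n$. To decide whether a band is the shortest of its level, one needs a lower bound of that precision for all procedures. We give such a bound and show that it is attained.

Consider the model

$$Y_i=g(U_i)+\sigma\xi_i,\qquad |g(x)-g(y)|\le L|x-y|^\beta .\tag{1.1}$$

The $U_i$ are uniform on $[0,1]^d$, the $\xi_i$ are standard normal, and all are independent. The norm is Euclidean, and $L>0$, $\sigma>0$ and $0<\beta\le1$ are known. Johnston's setting corresponds to $d=1$, $U_i=F(X_i)$ and $g=m\circ F^{-1}$, where $F$ is the distribution function of $X$.

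Fix a closed cube $I\subset(0,1)^d$ of volume $|I|>0$, and put

$$C_n(w)=\sup_{\hat g}\ \inf_g\ P\Big\{\sup_I|\hat g-g|\le w\Big\},\qquad w_n(\alpha)=\inf\{w:C_n(w)\ge1-\alpha\},$$

where $\hat g$ ranges over all estimates. Write

$$\psi(x)=(1-|x|^\beta)_+,\qquad \nu=nL^2\sigma^{-2}\!\int\psi^2,\qquad\gamma=\frac d{2\beta+d}.$$

We show that, for $0<\alpha<1$, $w_n(\alpha)=L(u^2/\nu)^{\beta/(2\beta+d)}$ with

$$u^2=2\gamma\log\nu-(1+2\gamma)\log(2\gamma\log\nu)+2\log\frac{\kappa|I|}{\sqrt{2\pi}\,|\log(1-\alpha)|}+o(1).\tag{1.2}$$

The constant $\kappa=\kappa(d,\beta)$ is the spectral radius per unit volume of a certain graph. For $\beta=1$ it is $2/\pi$ when $d=1$, and a sphere packing constant when $d\ge2$. We do not treat $\beta>1$.

The first term of (1.2) goes back to Korostelev (1993). Donoho (1994) derived it from optimal recovery and covered higher smoothness. Bertin (2004a,b) and Gaïffas (2007) treated random designs and multivariate classes. These results determine the width up to a factor $1+o(1)$, and so cannot distinguish one level from another. Bands that allow for the maximal bias of a linear estimate were given by Knafl, Sacks and Ylvisaker (1985). We know of no earlier minimax result that gives the second or third term of (1.2).

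The proof rests on locating the points where a nearly shortest band can fail. These are the isolated points at which $g$ has almost the sharpest peak or trough that (1.1) allows, and a failure amounts to mistaking one for the other. We join two functions by an edge when they differ by one such reversal. The square of the principal eigenvector of this graph is an asymptotically least favorable prior, and ratios of its entries indicate how to correct a kernel estimate. Squared eigenfunctions play a similar part in the parametric second-order theory of Levit (1980) and Bickel (1981).

We do not use the equivalence asserted in Johnston (1979, (1.3)) between $M_n$ and its analogue with $F$ known. It fails for $Y\equiv1$, since $M_n$ is then nonrandom away from the ends of the sample. The variance factor for $M_n$ is $\operatorname{Var}(Y\mid X=x)$, as in Yang (1981) and Stute (1984). Theorem 3.1 does support the underlying idea that nothing is lost by not knowing $F$.

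## 2. The Minimax Coverage Probability.

In this section we state the limit law and evaluate its constant. The proofs are in the Appendix.

Write the half-width as $w=L\varepsilon^\beta$. Let $\bar\Phi$ be the standard normal tail, and define

$$u=u_n(\varepsilon)=(\nu\varepsilon^{2\beta+d})^{1/2},\qquad\Lambda_n(\varepsilon)=|I|\,\varepsilon^{-d}\,\bar\Phi(u).$$

The function $\Lambda_n$ decreases continuously from $\infty$ to $0$.

Put $\psi_t=\psi(\cdot-t)$, $Q=[0,B]^d$ and $Q^+=[-1,B+1]^d$. Let $\mathcal H_B$ consist of the functions on $Q^+$ with $|f(x)-f(y)|\le|x-y|^\beta$. Form a graph $\Gamma_B$ on $\mathcal H_B$ by joining $f$ and $f^*$ when

$$f-f^*=\pm2\psi_t\quad\text{for some }t\in Q .$$

The degrees are bounded, by Lemma A1. Let $\rho_B$ be the norm of the adjacency operator on $\ell^2(\mathcal H_B)$.

**Theorem 2.1.** *For $d\ge1$ and $0<\beta\le1$, the limit $\kappa=\lim_{B\to\infty}\rho_B/B^d$ exists and is finite and positive. In model (1.1), if*

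$$\Lambda_n(\varepsilon_n)\to\lambda\in(0,\infty),\tag{2.1}$$

*then $C_n(L\varepsilon_n^\beta)\to e^{-\kappa\lambda}$.*

Let $N_B$ be the largest number of points of $Q$ at mutual distances at least 2. Then $\Delta_d=\lim N_B/B^d$ is the center density of the densest packing of unit balls.

**Theorem 2.2.**

(a) *If $d=\beta=1$, then $\kappa=2/\pi$.*

(b) *If $d\ge2$ and $\beta=1$, then $\kappa=\Delta_d$. The limit in Theorem 2.1 is attained by the estimate of Watson (1964),*

$$\hat g(x)=\sum_i Y_i\,\psi\big((U_i-x)/\varepsilon_n\big)\Big/\sum_i\psi\big((U_i-x)/\varepsilon_n\big).$$

(c) *If $\beta<1$, then $2^{d-d/\beta}\Delta_d\le\kappa\le\Delta_d$. If also $d=1$ and $\beta\ge2/3$, then $\kappa=2^{-1/\beta}$.*

Thus for Lipschitz functions in dimensions $2,3,8,24$ the constants are $1/\sqrt{12}$, $1/\sqrt{32}$, $1/16$ and $1$. The last three follow from Hales (2005), Viazovska (2017) and Cohn et al. (2017). In one dimension $\kappa$ jumps from $1/2$ to $2/\pi$ at $\beta=1$, because only there can a peak and a trough share a side.

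## 3. Applications.

We first deduce (1.2). Since $C_n$ is monotone, Theorem 2.1 shows that the $\varepsilon$ defined by $L\varepsilon^\beta=w_n(\alpha)$ satisfies $\kappa\Lambda_n(\varepsilon)\to|\log(1-\alpha)|$. Now

$$\Lambda_n=|I|\nu^\gamma u^{-2\gamma}\bar\Phi(u),\qquad \bar\Phi(u)\sim e^{-u^2/2}/(u\sqrt{2\pi}).$$

Taking logarithms gives (1.2).

We next return to the concomitants. Let $d=\beta=1$, and determine $\varepsilon_n$ and $u$ from

$$u^2=\frac{2nL^2\varepsilon_n^3}{3\sigma^2},\qquad\frac2\pi\,\frac{|I|}{\varepsilon_n}\,\bar\Phi(u)=|\log(1-\alpha)|.\tag{3.1}$$

Use the kernel

$$K_n(t)=c_n\Big[(1-|t|)_++\frac{\cosh(t/u)}{3u^4\sinh^2(t/u)}\,1\{1<|t|\le u^2\}\Big],\tag{3.2}$$

with $c_n$ chosen so that $\sum_{i\in\mathbb Z}K_n(i/(n\varepsilon_n))=n\varepsilon_n$. For fixed $|t|>1$ the added term is about $1/(2t^2\log n)$.

**Theorem 3.1.** *Let $X$ have any continuous distribution function $F$, and let $Y=m(X)+\sigma\xi$. Suppose $\xi$ is independent of $X$, with mean 0, variance 1, and a finite absolute moment of some order greater than 3. With (3.1) and (3.2),*

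$$\inf_m P\big\{|M_n(x)-m(x)|\le L\varepsilon_n\ \text{ whenever }F(x)\in I\big\}\to1-\alpha ,$$

*the infimum being over all $m$ with $|m(x)-m(y)|\le L|F(x)-F(y)|$. If the second term of (3.2) is omitted, the limit is $(1-\alpha)^{\pi/2}$.*

The band $M_n(x)\pm L\varepsilon_n$ does not require $F$. For normal errors its width agrees with (1.2) in all three terms, so no procedure improves on it to that order, even one that knows $F$. The triangular kernel is optimal to first order, but at the width where (3.2) guarantees 95% in the limit, it guarantees about 92.3%.

For comparison, the customary construction adds the maximal bias $L\varepsilon/3$ of the triangular kernel to $z$ standard deviations, where the Bickel–Rosenblatt critical value satisfies $z^2=2\log(1/\varepsilon)+O(1)$. At the balancing bandwidth $u=z$, the coefficient of the second term of (1.2) is then $2/3$ instead of $5/3$. The excess width is of larger order than the whole effect of $\alpha$.

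## APPENDIX

**Notation.** Assume (2.1) and write $\varepsilon=\varepsilon_n$. Then $u^2\sim2\gamma\log n$, and $k=n\varepsilon^d=n^{1-\gamma+o(1)}$. Put $p_1=\int\psi$ and $p_2=\int\psi^2$. Rescale by

$$f(t)=\frac{g(\varepsilon t)}{L\varepsilon^\beta},\qquad T_i=U_i/\varepsilon,\qquad J=I/\varepsilon .$$

The observations become $y_i=f(T_i)+\tau\xi_i$, with $\tau=\sqrt{kp_2}/u$. The Hölder constant and the half-width are now both 1, and $|J|\bar\Phi(u)\to\lambda$. We often use

$$\bar\Phi(u+x/u)=(1+o(1))e^{-x}\bar\Phi(u)\quad\text{uniformly for }|x|\le u^{1/2}.\tag{A.1}$$

The letters $c,C$ denote positive constants that may change from line to line. Partition space into cubes of side $n^{-c}$, with $c$ small. By Chernoff's bound, with probability tending to one, each such cube inside the design region contains its expected number of the $T_i$ up to a factor $1+O(n^{-c})$. We condition throughout on a design with this property.

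Sums $k^{-1}\sum_i\phi(T_i-t)$ then equal $\int\phi+O(n^{-c})$, uniformly over $t\in J$ and over $\phi$ with bounded support and bounded Hölder norm. All error terms below are uniform in $f$ and in such designs.

For $\eta=\pm1$ define

$$D_{\eta,t}(y)=|y-t|^\beta+\eta[f(y)-f(t)]\ge0,\qquad b_\eta(t)=\int\psi_t\,D_{\eta,t}.$$

Call $(t,\eta)$ a *corner* of $f$ if $b_\eta(t)=0$. This means that $f-\eta\psi_t$ is constant on the unit ball about $t$. Call $(t,\eta)$ a *$\delta$-corner* if $b_\eta(t)\le\delta$.

We begin with five lemmas.

**A1. Lemma.** *As $\delta\to0$, uniformly in $f$, two $\delta$-corners of the same sign are at distance at most $C\delta$ or at least $2-o(1)$. Two of opposite sign are at distance at least $r_0-o(1)$, where $r_0=1$ if $d=\beta=1$, and $r_0=2$ otherwise.*

*Proof.* Let $\mu=\min(\psi_s,\psi_t)$ and $h(y)=|y-s|^\beta-|y-t|^\beta$. Then $D_{\eta,s}-D_{\eta,t}$ differs from $h$ by a constant. The reflection $y\mapsto s+t-y$ preserves $\mu$ and changes the sign of $h$. Hence

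$$b_\eta(s)+b_\eta(t)\ge\int\mu\,|D_{\eta,s}-D_{\eta,t}|\ge\int\mu|h| .$$

The last integral is a continuous positive function of $|s-t|\in(0,2)$. By Fatou's lemma it is at least $c|s-t|$ for small $|s-t|$.

For opposite signs,

$$b_+(s)+b_-(t)\ge\int\mu(y)\big(|y-s|^\beta+|y-t|^\beta-|s-t|^\beta\big)\,dy .$$

This is continuous and positive for $|s-t|\in[0,r_0)$. □

If $f$ and $f-2\eta\psi_t$ both lie in $\mathcal H_B$, the Hölder condition for the latter gives $D_{\eta,t}\le0$ on the unit ball about $t$. Thus every edge of $\Gamma_B$ reverses a corner, and the degrees are bounded.

When $(d,\beta)\ne(1,1)$, the open unit balls about distinct corners are disjoint, so a reversal preserves the set of corner locations. Each component of $\Gamma_B$ therefore has at most $N_B$ fixed *sites* $t_j$, with levels $l_j$. Its members equal $l_j\pm\psi_{t_j}$ on the $j$-th ball and agree elsewhere. In particular it has at most $2^{N_B}$ vertices, and $\rho_B\le N_B$.

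From now on $\delta=u^{-2+\beta/2}$.

**A2. Lemma.** *Let $\mathcal T\subset J$ have at most $n^C$ points. Let $Z(t)$, $t\in\mathcal T$, be jointly normal with mean 0 and variance 1, uncorrelated at distances above $3u^2$, and such that*

$$E(Z(s)-Z(t))^2\le C\big(|s-t|^{1+\beta}+u^{-4}|s-t|+n^{-c}\big),\qquad|s-t|\le1.\tag{A.2}$$

*Then, with probability tending to one,*

(i) $\max|Z(t)|\le u+u^{-1+\beta/4}$;

(ii) *$|Z(s)-Z(t)|\le u^{-1-\beta/4}$ whenever $|s-t|\le C\delta$ and $|Z(t)|\ge u-Cu^{-1}\log u$.*

*Further, take nonrandom points $t_j\in\mathcal T$, boundedly many in each unit cube, signs $\eta_j$, and numbers $|s_j|\le C\log u$. Then*

$$P\{\eta_jZ(t_j)\le u+s_j/u\text{ for all }j\}\ge\exp\Big\{-(1+o(1))\bar\Phi(u)\sum_je^{-s_j}\Big\}.\tag{A.3}$$

*Proof.* Partition space into cubes of side $u^{-6}$, and choose one point of $\mathcal T$ in each cube that meets it. There are at most $u^C|J|$ chosen points. Each $Z(t)$ differs from its value at the chosen point by a variable of variance $O(u^{-6})$. Since $\log n=O(u^2)$, all these differences are $O(u^{-2})$ with probability tending to one. It therefore suffices to prove (i) and (ii) at the chosen points, with the margins halved and $C$ enlarged.

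Assertion (i) follows from (A.1) and a union bound.

For (ii), write $Z(s)-Z(t)=-(1-r)Z(t)+V$, with $V$ independent of $Z(t)$. By (A.2), both $1-r$ and $\operatorname{Var}V$ are $O(u^{-2-\beta})$. Under (i) the first term is $O(u^{-1-\beta})$. The probability that $|Z(t)|\ge u-Cu^{-1}\log u$ and $|V|>u^{-1-\beta/4}/4$ is at most $u^C\bar\Phi(u)\exp(-cu^{\beta/2})$. There are at most $u^C|J|$ pairs to consider, so (ii) follows.

For (A.3) we use the local lemma (Alon and Spencer (2008), Lemma 5.1.1). Suppose each event $E_j$ is independent of the collection of its non-neighbors, and $P(E_j)\le x_j\prod_{l\sim j}(1-x_l)$ with $0\le x_j<1$. The lemma states that no $E_j$ occurs with probability at least $\prod(1-x_j)$.

Here each event $E_j=\{\eta_jZ(t_j)>u+s_j/u\}$ has at most $u^C$ neighbors and probability at most $u^C\bar\Phi(u)$. Take $x_j=(1+1/u)P(E_j)$ and apply (A.1). □

We shall apply these two lemmas as follows. For each of our estimates, failure of the band will imply that, for some $t\in\mathcal T$ and some $\eta$,

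$$\eta Z(t)>u\Big(1+\frac{b_\eta(t)}{p_2}\Big)+\frac{S_\eta(t)+o(1)}u,\qquad\text{where }|S_\eta(t)|\le C\log u .\tag{A.4}$$

Under (i), this forces $(t,\eta)$ to be a $\delta$-corner. By Lemma A1, the $\delta$-corners in $\mathcal T$ form *clusters*, each of one sign and of diameter at most $C\delta$, separated by $r_0-o(1)$. If $(t_j,\eta_j)$ represents the cluster of $(t,\eta)$, then (ii) gives

$$\eta_jZ(t_j)>u+(S_\eta(t)-o(1))/u.\tag{A.5}$$

The next lemma is the source of the constant $2/\pi$. It adapts to a strip the exponential representation of Aronszajn and Donoghue (1956), a form of which Kerov (1993) used to attach weights to the corners of Young diagrams.

**A3. Lemma.** *Let $a,r>0$ and $\omega(x)=a/\sinh ax$. Let $\phi$ be real and measurable, with $|\phi|\le1$, and vanish outside an interval of length $\ell$. Suppose that, at finitely many distinct points $t_j$, we have $\phi(t_j+x)=-\eta_j\operatorname{sgn}x$ for almost all $|x|<r$. Then*

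$$\sum_je^{-\theta_j}\le\frac{a\ell}{\pi\tanh(ar/2)},\qquad\text{where }\ \theta_j=\frac{\eta_j}2\int_{|x|>r}\phi(t_j+x)\,\omega(x)\,dx .$$

*Proof.* For $0<\operatorname{Im}z\le\pi/(2a)$ put

$$H(z)=\tfrac12\int\phi(x)\,\omega(z-x)\,dx,\qquad G=\cosh H .$$

We have

$$-\operatorname{Im}\omega(x+iy)=\frac{a\cosh ax\,\sin ay}{\sinh^2ax+\sin^2ay},$$

which is positive and has integral $\pi$ in $x$. Hence $|\operatorname{Im}H|\le\pi/2$, and so $\operatorname{Re}G\ge0$.

On the line $y=\pi/(2a)$, $H$ is purely imaginary, so $G\le1$ there. Also $G-1$ decays exponentially as $|x|\to\infty$, uniformly in $y$. Cauchy's theorem gives

$$\int\big(\operatorname{Re}G(x+iy)-1\big)\,dx\le0,\qquad 0<y\le\pi/(2a).$$

Let $E$ be a bounded open interval containing the closure of the given one. Outside $E$, $H(x+iy)$ has a real limit as $y\downarrow0$, so the limit of $G$ is at least 1. By dominated convergence,

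$$\limsup_{y\downarrow0}\int_E\operatorname{Re}G(x+iy)\,dx\le|E|.\tag{A.6}$$

The function $T(\zeta)=\tanh(a\zeta/2)$ maps our strip into the upper half-plane, and $(\log T)'=\omega$. Thus, as $\zeta\to0$ in the strip,

$$\eta_jH(t_j+\zeta)=\tfrac12\big[\log T(\zeta+r)-2\log T(\zeta)+\log T(\zeta-r)\big]-\theta_j+o(1).$$

Since $\log T(\zeta-r)\to\log T(r)+i\pi$, we obtain

$$\zeta\,G(t_j+\zeta)\to i\mu_j,\qquad\mu_j=a^{-1}T(r)e^{-\theta_j}.$$

For fixed $R$, the integral of $\operatorname{Re}G(x+iy)$ over $|x-t_j|\le Ry$ therefore tends to $2\mu_j\arctan R$. Use $\operatorname{Re}G\ge0$ in (A.6), and let $R\to\infty$ and $|E|\downarrow\ell$. This gives $\pi\sum\mu_j\le\ell$. □

For a function $v$ on $\ell^\infty(Q^+)$ and $f\in\mathcal H_B$, write $Av(f)=\sum v(f-2\eta\psi_t)$. The sum is over all corners $(t,\eta)$ of $f$ with $t\in Q$, including those whose reversal leaves $\mathcal H_B$.

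**A4. Lemma.** *Let $(d,\beta)\ne(1,1)$ and $\rho>\rho_B$. There is a bounded Lipschitz function $v$ on $\ell^\infty(Q^+)$, with $\inf v>0$ and unchanged by adding a constant to its argument, such that $Av\le\rho v$ on $\mathcal H_B$.*

*Proof.* Work modulo constants, with the quotient distance, so that $\mathcal H_B$ is compact. Limits of corners are corners, and distinct corners stay at least 2 apart. So $Av$ is upper semicontinuous when $v\ge0$ is continuous.

For bounded upper semicontinuous $\phi\ge0$ on $\mathcal H_B$, define on the whole space

$$R_j\phi(f)=\max\Big\{1/j,\ \sup_{h\in\mathcal H_B}\big[\phi(h)-j\operatorname{dist}(f,h)\big]\Big\}.$$

This function is bounded and Lipschitz, and it dominates $\phi$ on $\mathcal H_B$. As $j\to\infty$ it decreases to $\phi$ on $\mathcal H_B$ and to 0 elsewhere. The same limit holds for $R_j\phi_j$ whenever bounded upper semicontinuous $\phi_j$ decrease to $\phi$, by comparison with $R_j\phi_i$ for fixed $i$.

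Put $v_{0,j}=R_j1$ and $v_{i+1,j}=R_jAv_{i,j}$. By induction on $i$, $v_{i,j}(f)$ decreases to the number of walks of length $i$ from $f$ in $\Gamma_B$, and to 0 if $f\notin\mathcal H_B$. That number is at most $2^{N_B/2}\rho_B^i$.

Choose $N$ so that this bound at $i=N$ is below $\rho^N$. By compactness, $v_{N,j}\le\rho^N$ on $\mathcal H_B$ for some $j$. Set $v=\sum_{i<N}\rho^{-i}v_{i,j}$. On $\mathcal H_B$ we have $v_{0,j}\ge1$, and hence

$$Av\le\rho\sum_{i=1}^N\rho^{-i}v_{i,j}\le\rho v.\qquad\square$$

**A5. Lemma.** *Let $\Gamma$ be a finite connected graph with largest eigenvalue $\rho>0$, whose vertices are functions vanishing outside $(0,R)^d$. Suppose that adjacent vertices differ by some $\pm2\psi_t$, and that any two vertices differ by at least 2 somewhere. Suppose also that tiling space by translates of the cube, and placing any vertex on each tile, always gives a function with Hölder constant at most 1. Then*

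$$\limsup C_n(L\varepsilon^\beta)\le\exp(-\lambda\rho/R^d).$$

*Proof.* Rescale by $\varepsilon(1+1/n)$ instead of $\varepsilon$. This preserves (2.1) and makes the half-width less than 1. Let $v$ be the positive unit eigenvector of $\Gamma$. On the $(1+o(1))|J|/R^d$ tiles inside $J$, choose vertices independently with probabilities $v(f)^2$. Fix the vertices on the other tiles.

A band that covers the chosen function identifies it. The largest probability of identification is that of the posterior mode, and it is a product over the tiles.

On one tile, suppose $f$ is true and $f^*$ is a neighbor. The log likelihood ratio of $f^*$ to $f$ is $2\tilde uV-2\tilde u^2$, where $V$ is standard normal and $\tilde u=u(1+O(n^{-c}))$. The posterior mode is wrong if

$$V>\tilde u+\tilde u^{-1}\log\big(v(f)/v(f^*)\big).$$

By (A.1) this event has probability $(1+o(1))\bar\Phi(u)v(f^*)/v(f)$.

Corners of the same sign are at least 2 apart, so the variables $V$ belonging to different neighbors have nonpositive correlation. Considering their sum shows that two of these events occur together with probability $o(\bar\Phi(u))$. By Bonferroni's inequality, the error probability on the tile is at least

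$$(1-o(1))\,\bar\Phi(u)\sum_f\sum_{f^*\sim f}v(f)v(f^*)=(\rho-o(1))\,\bar\Phi(u).$$

Multiplying the probabilities of success over the tiles proves the lemma. □

### Proof of Theorem 2.1 for $(d,\beta)\ne(1,1)$.

*Attainable coverage.* Fix $B$, $\rho>\rho_B$, and $v$ as in Lemma A4. Cover $J$ by $(1+o(1))|J|/B^d$ translates of $Q$, and translate $v$ to each. Let $\mathcal T$ be a grid in $J$ of mesh about $n^{-2}$, and assign each of its points to one cube containing it.

Let $\hat f_0(t)=\sum\psi_t(T_i)y_i/\sum\psi_t(T_i)$. Let $\tilde f$ be the step function obtained by averaging the $y_i$ over cells of side $u^{-1/d}$. For $t\in\mathcal T$ put

$$\hat f(t)=\hat f_0(t)+\frac{p_2}{p_1u^2}\,\hat s(t),\qquad\hat s(t)=\log\frac{v(\tilde f+\psi_t)}{v(\tilde f-\psi_t)} .$$

Extend $\hat f$ to $J$ by using a nearest grid point.

The bias of $\hat f_0(t)$ is $p_1^{-1}\int\psi_t[f-f(t)]+O(n^{-c})$, and its standard deviation is $(1+O(n^{-c}))p_2/(p_1u)$. Let $-Z(t)$ be $\hat f_0(t)$ centered and standardized. Condition (A.2) holds because $\nabla\psi$ is integrable, so that

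$$\|\psi_s-\psi_t\|_2^2\le\|\psi_s-\psi_t\|_\infty\|\psi_s-\psi_t\|_1\le C|s-t|^{1+\beta}.$$

Also

$$\int\psi_t\,\big(1+\eta[f-f(t)]\big)=p_2+b_\eta(t).\tag{A.7}$$

A failure implies $\eta(f(t)-\hat f(t))>1-O(n^{-c})$ for some $t\in\mathcal T$ and some $\eta$. By (A.7) this gives (A.4), with the bounded quantity $S_\eta(t)=\eta\hat s(t)$.

Split each cluster according to the assigned cubes, and take a representative $(t_j,\eta_j)$ of each piece. Work on the event where (i) and (ii) of Lemma A2 hold. A failure in piece $j$ then implies

$$u-C/u\le\eta_jZ(t_j)\le u+o(1).$$

The value of $\tilde f$ on the cell containing $x$ has mean $f(x)+o(1)$ and variance $O(1/u)$. Its covariance with $Z(t_j)$ is $-u^{-1}(\psi_{t_j}(x)+o(1))$. Therefore

$$\tilde f(x)=f(x)+o(1)-u^{-1}Z(t_j)\big(\psi_{t_j}(x)+o(1)\big)+V_j(x),$$

where $V_j$ is constant on cells, independent of $Z(t_j)$, and centered normal with variance $O(1/u)$.

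Each translate of $Q^+$ meets $O(u)$ cells. The probability that, for some $j$, both $|Z(t_j)|\ge u-C/u$ and $|V_j|>u^{-1/4}$ on one of its cells is $O(|J|\bar\Phi(u)\,u\,e^{-c\sqrt u})=o(1)$. Outside this event, a failure in piece $j$ implies that $\tilde f=f-\eta_j\psi_{t_j}+o(1)$ on the translate of $Q^+$. Hence in (A.5) we have $S_\eta(t)=s_j+o(1)$, where

$$e^{-s_j}=v(f-2\eta_j\psi_{t_j})/v(f).$$

Within each cube, $\sum e^{-s_j}\le\rho+o(1)$ uniformly in $f$. Otherwise we could pass to a subsequence along which $f$ (translated, and modulo constants) and the representatives converge. By Lemma A1 the limits would be distinct corners, contradicting $Av\le\rho v$. Now (A.3) yields

$$\liminf C_n(L\varepsilon^\beta)\ge\exp(-\lambda\rho_B/B^d)\quad\text{for every }B.\tag{A.8}$$

*Upper bound on coverage.* Take a component of $\Gamma_B$ with largest eigenvalue $\rho_B$. One exists because the components have bounded size. Extend its members to $\mathbb R^d$ by composing with the nearest-point projection onto $Q^+$.

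For $M>2$, let $\phi_\theta(y)=\operatorname{dist}(y-\theta,2M\mathbb Z)$. Call a site *good* if $\phi_\theta$ is affine on $[l_j-1,l_j+1]$. For $\theta$ uniform on $[0,2M]$, each site is good with probability $1-2/M$. Average over $\theta$ the quadratic form of the edges at good sites, evaluated at the principal eigenvector. For some $\theta$, the graph of these edges then has a component with largest eigenvalue at least $(1-2/M)\rho_B$.

Replace each vertex $f$ of that component by

$$\min\big\{\phi_\theta\circ f,\ (M-\operatorname{dist}(\cdot,Q^+)^\beta)_+\big\}.$$

The new functions are nonnegative, have Hölder constant at most 1, and vanish outside an open cube of side $R=B+2+2M^{1/\beta}$. Adjacent ones still differ by $\pm2\psi_{t_j}$, and distinct ones differ by 2 at a good site. A sum of translates with disjoint supports equals their maximum, so it too has Hölder constant at most 1.

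Apply Lemma A5, and let first $B$ and then $M$ tend to infinity. This gives

$$\limsup C_n(L\varepsilon^\beta)\le\exp\big(-\lambda\limsup_B\rho_B/B^d\big).$$

With (A.8), this proves that $\kappa$ exists and that $C_n\to e^{-\kappa\lambda}$. The bounds proved next show that $0<\kappa<\infty$. □

### Proof of Theorem 2.2(b) and (c).

Since $\rho_B\le N_B$, we have $\kappa\le\Delta_d$. Conversely, take $N$ points $t_j\in Q$ at mutual distances at least $2^{1/\beta}$. Every function $\sum\pm\psi_{t_j}$ lies in $\mathcal H_B$. Indeed, its positive and negative parts do, and for $i\ne j$,

$$2-|x-t_i|^\beta-|y-t_j|^\beta\le|x-y|^\beta .$$

These functions form an $N$-regular subgraph, so $\rho_B\ge N$. Thus $\kappa\ge2^{d-d/\beta}\Delta_d$, and the two bounds agree in case (b).

In case (b), the uncorrected estimate $\hat f_0$ has Lipschitz constant $O(n)$ on $J$ with probability tending to one, so it suffices to examine it on $\mathcal T$. It satisfies (A.4) with $S=0$. By Lemma A1 there are at most $(\Delta_d+o(1))|J|$ clusters. Now (A.5) and (A.3) show that it attains the limit.

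Finally, let $d=1$ and $2/3\le\beta<1$. In a component with sites $t_1<t_2<\cdots$, let $A_j$ be the adjacency matrix of the reversals at $t_j$, so that $\|A_j\|\le1$.

If $t_{j+1}-t_j<2^{1/\beta}$, the sign patterns $(+,-)$ and $(-,+)$ cannot both occur at these two sites, since one of them would give $|f(t_j)-f(t_{j+1})|\ge2$. The graph of $A_j+A_{j+1}$ then consists of paths with at most three vertices, and has norm at most $\sqrt2$. Since always $t_{j+1}-t_j\ge2$, we have in every case

$$\tfrac12\|A_j+A_{j+1}\|\le2^{-1/\beta}(t_{j+1}-t_j).$$

Summing gives $\rho_B\le2^{-1/\beta}B+1$. This matches the lower bound, as $\Delta_1=1/2$. □

### Proof of Theorems 2.2(a) and 3.1, and of Theorem 2.1 for $d=\beta=1$.

*Upper bound on coverage.* Consider the continuous functions that vanish outside $(0,2N)$ and have slope $+1$ or $-1$ on each interval $[i-1,i]$, $1\le i\le2N$. Exchanging an upward step with an adjacent downward step changes such a function by $\pm2\psi_t$. The resulting graph satisfies the conditions of Lemma A5 with $R=2N$.

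Label a function by the positions $x_1<\dots<x_N$ of its upward steps. As in Lieb, Schultz and Mattis (1961), put

$$v(x)=\det\Big[\sin\frac{\pi jx_l}{2N+1}\Big]_{j,l\le N}.$$

This is not identically zero, and it vanishes if two positions coincide or one equals $0$ or $2N+1$. Expanding the determinant gives

$$\sum_l\big[v(x+e_l)+v(x-e_l)\big]=\Big(\sum_{j=1}^N2\cos\frac{\pi j}{2N+1}\Big)v(x).$$

So the graph has an eigenvalue asymptotic to $4N/\pi$. It is a translate of a subgraph of $\Gamma_{2N-2}$. Letting $N\to\infty$, we get $\liminf\rho_B/B\ge2/\pi$ and, by Lemma A5,

$$\limsup C_n(L\varepsilon)\le e^{-2\lambda/\pi}.\tag{A.9}$$

*The value of $\kappa$.* For $f\in\mathcal H_B$, apply Lemma A3 to its corners, with $r=1$ and $\phi=f'1_{Q^+}$. Reversing a corner changes the sign of its $\theta$. For $x\in\ell^2(\mathcal H_B)$, sum the inequality

$$2|x_fx_{f^*}|\le e^{-\theta}x_f^2+e^{\theta}x_{f^*}^2$$

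over the edges, where $\theta$ is computed at $f$. This gives $\rho_B\le\sup_f\sum_je^{-\theta_j}$. Letting $a\to0$ yields $\rho_B\le2(B+2)/\pi$. Hence $\kappa=2/\pi$.

*Coverage of $M_n$.* We allow any $\lambda$ in (2.1), and take the errors normal for now. Write $m=g\circ F$, $t=F(x)/\varepsilon$ and $j(t)=\#\{i:T_i\le t\}$. Almost surely the rescaled estimate is

$$\hat f(t)=k^{-1}\sum_iK_n\Big(\frac{i-j(t)}k\Big)\big(f(T_{(i)})+\tau\xi_{[i]}\big).$$

The concomitant errors $\xi_{[i]}$ are i.i.d. and independent of the design. Our condition on the design gives

$$(i-j(t))/k=T_{(i)}-t+O(n^{-c})\qquad\text{for }|i-j(t)|\le3u^2k .$$

Let $\mathcal T$ consist of the left endpoint of $J$ and the $T_i$ in $J$. Between these points $\hat f$ is constant and $f$ varies by $O(n^{-c})$.

Take $a=1/u$ and $q=-\omega'$, so that

$$K_n=c_n\Big[\psi+\frac{q}{3u^2}\,1\{1<|x|\le u^2\}\Big].$$

The function $q$ is even, and is uniformly bounded and decreasing on $[1,\infty)$. Moreover,

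$$\int_1^\infty q\le1,\qquad\int_1^\infty xq(x)\,dx=O(\log u),\qquad\int_{u^2}^\infty xq(x)\,dx=o(1).$$

The bias of $\hat f(t)$ is $\int K_n(x)[f(t+x)-f(t)]\,dx+O(n^{-c})$. The two parts of $K_n$ have disjoint supports and $p_2=2/3$, so the standard deviation is $(1+O(u^{-4}))\,2c_n/(3u)$.

Let $-Z(t)$ be $\hat f(t)$ centered and standardized. It satisfies the conditions of Lemma A2. In (A.2), the triangular part contributes the first term. The tail has supremum and variation $O(u^{-2})$, and contributes the second.

Now use $\int K_n=1+O(n^{-c})$ and (A.7). The inequality $\eta(f(t)-\hat f(t))>1+O(n^{-c})$ becomes (A.4), with the nonrandom quantity

$$S_\eta(t)=\frac12\int_{|x|>1}q(x)\big(1+\eta[f(t+x)-f(t)]\big)\,dx .$$

Here $f$ is continued as a constant on each side beyond distance $u^2$ from $J$. We have $|S_\eta|\le C\log u$, and $S_\eta$ has a bounded Lipschitz constant. So (A.5) holds with $s_j=S_{\eta_j}(t_j)$ in place of $S_\eta(t)$. In view of (A.3), it remains to show that

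$$\sum_je^{-s_j}\le(2/\pi+o(1))|J|.\tag{A.10}$$

Put $D(x)=D_{\eta_j,t_j}(t_j+x)$. It has Lipschitz constant at most 2 and increases as $x$ moves away from 0. Since $\int\psi D\le\delta$, we have $D(\pm1)=O(\delta^{1/3})$. Therefore

$$\int_{-1}^1|f'(t_j+x)+\eta_j\operatorname{sgn}x|\,dx=D(1)+D(-1)=O(\delta^{1/3}).\tag{A.11}$$

Integration by parts gives

$$s_j=\frac{\eta_j}2\int_{|x|>1}f'(t_j+x)\,\omega(x)\,dx+O(\delta^{1/3}).$$

Let $\phi$ equal $-\eta_j\operatorname{sgn}(x-t_j)$ on the disjoint intervals $|x-t_j|<1/4$, and $f'$ elsewhere. Apply Lemma A3 with $r=1/4$ and $\ell=|J|+2u^2$.

By (A.11), the alterations at the other representatives change $\theta_j$ by at most

$$C\delta^{1/3}\sum_{l\ne j}\omega\big(|t_l-t_j|-\tfrac14\big)=O(\delta^{1/3}\log u)=o(1).$$

Again by (A.11), the range $1/4<|x|\le1$ contributes $-\int_{1/4}^1\omega+o(1)=-\log4+o(1)$. Thus $\theta_j=s_j-\log4+o(1)$. The bound in Lemma A3 is $(8/\pi+o(1))|J|$, and (A.10) follows.

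The smallest coverage of $M_n$ is therefore at least $e^{-2\lambda/\pi}-o(1)$. Since $M_n$ is an estimate in model (1.1), this and (A.9) complete the proof of Theorem 2.1. They also give the first assertion of Theorem 3.1 for normal errors.

*The triangular kernel.* Without the tail, $S=0$. There are at most $(1+o(1))|J|$ clusters, so the coverage is at least $e^{-\lambda}-o(1)$.

For the converse, let $f$ have slopes alternately $+1$ and $-1$, with corners $t_j$ spaced $1+1/u$ apart. The band fails if some $\eta_jZ(t_j)$, $t_j\in J$, exceeds $u+o(1/u)$. Adjacent variables in this sequence have nonpositive correlation, and the others are uncorrelated. By the inequality of Slepian (1962), the probability that none exceeds its threshold is at most the value for independent variables, which is $e^{-\lambda}+o(1)$. Under (3.1), $e^{-\lambda}=(1-\alpha)^{\pi/2}$.

*Other errors.* Suppose $E|\xi|^r<\infty$ with $r>3$. By Komlós, Major and Tusnády (1976), the $\xi_{[i]}$ can be coupled with independent standard normal variables so that their first $n$ partial sums differ by $o_P(n^{1/r})$. The coupling does not involve $f$ or the design.

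Both kernels have uniformly bounded variation. Summation by parts shows that $\hat f$ changes uniformly by $O_P(\tau n^{1/r}/k)$, which is $O_P(n^{-c})$ because $k=n^{2/3+o(1)}$. All the bounds above are unaffected by a change of that order in the half-width. □
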